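\documentclass[letterpaper,10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\II}{\mathbb I}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\BB}{\mathcal B}
\newcommand{\WW}{\mathcal W}
\newcommand{\wrho}{\widehat\rho}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}

\title{On the phase of the local oscillator\\ and the convergence of quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for a time-invariant $N$-level system under homodyne detection, detectability is equivalent to convergence of the quantum filter at all but finitely many phases of the local oscillator. Convergence means that the fidelity tends to one whenever the support of the initial guess contains that of the true state. If every output channel is monitored with positive efficiency, there are only two possibilities: the system contains a noiseless qubit and the filter fails at every phase, or it fails at fewer than $N^4/2$ phases modulo $\pi$. For Hermitian measurement operators only the phases $0$ and $\pi/2$ can be exceptional, and both occur.
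\end{abstract}

\section{Introduction}

A quantum filter estimates the state of an open system from a measurement record and an initial guess. Amini, Mirrahimi and Rouchon~\cite{AMR} showed that, under homodyne detection, the fidelity between the state and its estimate is a submartingale; see~\cite{APR} for several imperfect detectors. They point out that its limit need not be one. Their proof obtains the detector by mixing the output field with a local oscillator of large real amplitude $\alpha$. Giving $\alpha$ a phase amounts to replacing the measurement operator $L$ by $e^{i\theta}L$. This preserves the Lindblad equation and the submartingale property, but it may change the limit. We ask: \emph{if the filter does not converge, can one repair it by changing the phase?}

\medskip

Most convergence results concern a detector given in advance. Van Handel~\cite{vH} proved that observability is sufficient, and suggested that detectability might be necessary and sufficient in finite dimension. For perfect detection, the limit of the fidelity is described in~\cite{ABP}, and it equals one under a purification condition going back to~\cite{MK,BFPP}. Exponential rates under purification are obtained in~\cite{BFPP,BAGG}. For irreducible discrete-time models with imperfect detection, convergence is equivalent to a contractivity property of products of Kraus maps~\cite{ABBP}. These criteria do not say whether a given Lindblad equation has any good phase. The closest result we know is due to Benoist, Lill and Vogel~\cite{BLV}: in discrete time, trajectories of an irreducible channel purify if the measured basis is drawn afresh at each step from a non-singular distribution. Their proof uses the informational completeness of the resulting measurement of the probe. A fixed quadrature of a field does not have this property.

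\medskip

We show here that a constant phase is nevertheless enough, and that almost any will do. For every finite-dimensional time-invariant model, van Handel's equivalence holds outside a finite set of phases, although it can fail on that set. When all channels have positive efficiency, the only obstruction to convergence that survives a change of phase is a noiseless qubit. If such a model is also irreducible, one fixed quadrature, outside the same finite set, determines the whole initial state.

\medskip

Section~\ref{sec:main} sets up the equations and states the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:test} exhibits exceptional phases in explicit models. The last section lists what remains open.

\section{Main result}\label{sec:main}

Let $\mathcal D$ be the set of density matrices on $\CC^N$, $N<\infty$, and take $\hbar=1$. The state $\rho_t$, the record $y_t=(y^1_t,\dots,y^m_t)$ and the filter $\wrho_t$ obey
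\begin{align}
d\rho_t&=\LL(\rho_t)\,dt+\sum_\mu\sqrt{\eta_\mu}\,\Lambda^\theta_\mu(\rho_t)\,dW^\mu_t,\nonumber\\
dy^\mu_t&=\sqrt{\eta_\mu}\,\Tr\MM^\theta_\mu(\rho_t)\,dt+dW^\mu_t,\label{eq:sme}\\
d\wrho_t&=\LL(\wrho_t)\,dt+\sum_\mu\sqrt{\eta_\mu}\,\Lambda^\theta_\mu(\wrho_t)
\big(dy^\mu_t-\sqrt{\eta_\mu}\,\Tr\MM^\theta_\mu(\wrho_t)\,dt\big),\nonumber
\end{align}
where
\begin{itemize}
\item $W^1,\dots,W^m$ are independent Wiener processes;
\item $\eta_\mu\in[0,1]$ is the efficiency of channel $\mu$, with $\eta_\mu=0$ for an unmonitored channel;
\item $H=H^\dag$ and $L_1,\dots,L_m$ are constant matrices, and
\[
\LL(X):=KX+XK^\dag+\sum_\mu L_\mu XL_\mu^\dag,\qquad
K:=-iH-\tfrac12\sum_\mu L_\mu^\dag L_\mu;
\]
\item $\theta$ is the phase of the local oscillator, common to all channels, and
\[
\MM^\theta_\mu(X):=e^{i\theta}L_\mu X+e^{-i\theta}XL_\mu^\dag,\qquad
\Lambda^\theta_\mu(\rho):=\MM^\theta_\mu(\rho)-\big(\Tr\MM^\theta_\mu(\rho)\big)\rho .
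\]
\end{itemize}
Fixed phase offsets between channels can be absorbed in the $L_\mu$. Adding $\pi$ to $\theta$ only reverses the sign of the record, so phases are counted modulo $\pi$. The main model of~\cite{AMR} is $m=1$, $\eta_1=1$, $\theta=0$.

The fidelity is $F(\rho,\sigma)=\big(\Tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\big)^2$. By~\cite{AMR,APR}, $F(\rho_t,\wrho_t)$ is a submartingale for all $\rho_0,\wrho_0\in\mathcal D$, and hence has an almost sure limit. Write $\PP_\rho$ for the law of the record when $\rho_0=\rho$; it depends on $\theta$. We use the following terms.
\begin{itemize}
\item The filter \emph{converges at $\theta$} if $F(\rho_t,\wrho_t)\to1$ almost surely whenever $\ker\wrho_0\subset\ker\rho_0$.
\item The model is \emph{detectable at $\theta$} if $\PP_\rho=\PP_{\rho'}$ implies $e^{t\LL}(\rho-\rho')\to0$ as $t\to\infty$.
\item A subspace of $\CC^N$ is \emph{invariant} if $K$ and all the $L_\mu$ preserve it. The model is \emph{irreducible} if $0$ and $\CC^N$ are the only invariant subspaces.
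\item A \emph{noiseless qubit} is a nonzero invariant subspace, unitarily identified with $\CC^2\otimes V$, on which $L_\mu=\II\otimes L'_\mu$ and $K=-iH_0\otimes\II+\II\otimes K'$ with $H_0=H_0^\dag$.
\end{itemize}
The last two notions do not involve the detector.

\begin{thm}\label{thm:main}
For any $H,L_1,\dots,L_m$ there is a set $\mathcal E$ of at most $N^2(N^2-1)/2$ phases such that, for all $\theta\notin\mathcal E$ and all efficiencies, the following statements hold.
\begin{itemize}
\item[(a)] The filter converges at $\theta$ if and only if the model is detectable at $\theta$.
\item[(b)] If $\LL$ has a unique stationary state, there are $C,\gamma>0$, depending on the model and on $\theta$, such that
\[
\EE\big(1-F(\rho_t,\wrho_t)\big)\le Ce^{-\gamma t}
\qquad\text{for all }t\ge0\text{ and }\rho_0,\wrho_0\in\mathcal D .
\]
\item[(c)] If all $\eta_\mu>0$ and there is no noiseless qubit, the filter converges at $\theta$.
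\item[(d)] If all $\eta_\mu>0$ and the model is irreducible, the law of the record on any interval $[0,\tau]$, $\tau>0$, determines $\rho_0$.
\end{itemize}
If there is a noiseless qubit, the filter converges at no phase.
\end{thm}

Good phases can often be found without knowing the Hamiltonian.

\begin{thm}\label{thm:where}
Statements (a)--(d) hold at $\theta$ in each of the following cases.
\begin{itemize}
\item[(i)] Every $L_\mu$ with $\eta_\mu>0$ is diagonalizable, and none of these operators has eigenvalues $\lambda_1,\dots,\lambda_4$ (repetitions allowed) with
\begin{equation}\label{eq:spec}
e^{i\theta}(\lambda_1-\lambda_2)=\overline{e^{i\theta}(\lambda_3-\lambda_4)}\ne0 .
\end{equation}
When these operators are Hermitian, this covers every $\theta\notin\{0,\pi/2\}$.
\item[(ii)] The entries of $H$ and of the $L_\mu$ are algebraic numbers and $e^{i\theta}$ is transcendental, as it is for $\theta=1$.
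\end{itemize}
\end{thm}

For perfect detection, (c) implies that in the absence of a noiseless qubit every initial state purifies at all but finitely many phases. Indeed, $\PP_\rho$ is a mixture of the laws attached to the eigenvectors of $\rho$, and under each of them the filter started at $\rho$ approaches a pure trajectory. For comparison, the sufficient condition of~\cite{BFPP,ABP} asks, for one homodyne channel, that $e^{i\theta}L+e^{-i\theta}L^\dag$ have no scalar compression of rank two. This fails at every phase when $N\ge3$: among three eigenvectors, take the middle one and a suitable combination of the other two.

Guta and Kiukas~\cite{GK} proved that the stationary state of the output field determines an irreducible model up to unitary equivalence and an energy shift. Records taken at finitely many constant phases already suffice.

\begin{cor}\label{cor:id}
Let $(H,L_\mu)$ and $(H',L'_\mu)$ be irreducible models of dimensions $N$ and $N'$, with the same number of channels and the same positive efficiencies. If their stationary records have the same law at more than $(N+N')^4/2$ phases, then $L'_\mu=UL_\mu U^\dag$ and $H'=UHU^\dag+\omega\II$ for a unitary $U$ and a real $\omega$.
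\end{cor}

Observability is a rank condition with entries polynomial in $e^{\pm i\theta}$, so it fails either at finitely many phases or at all of them. The difficulty is to rule out the second case, and no particular phase is a safe candidate (see Section~\ref{sec:test}). We do so by continuing $z=e^{i\theta}$ off the unit circle to $z=0$, where the measurement terms vanish.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:where}}\label{sec:proof}

After some preliminaries, the argument has two steps.
\begin{itemize}
\item The first is algebraic and contains the main idea. Outside countably many phases, a real Lie algebra attached to~\eqref{eq:sme} is closed under multiplication by $i$. This yields a rank condition outside finitely many phases.
\item The second works at a fixed phase. It passes from the rank condition to convergence by adapting known contraction and conditioning arguments.
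\end{itemize}

\noindent\textbf{Preliminaries.}
We use the linear form of~\eqref{eq:sme}; see~\cite{BG}. Put $J_0=\{\mu:\eta_\mu=0\}$. Under a reference probability $\QQ$, let $y$ be a standard Wiener process with filtration $(\mathcal F_t)$. Let $\xi^1,\dots,\xi^m$ be further independent standard Wiener processes, real for $\mu\notin J_0$ and complex for $\mu\in J_0$. Complex means $(u+iv)/\sqrt2$ with $u,v$ independent, real and standard. The solution of
\[
dS_t=KS_t\,dt+\sum_\mu e^{i\theta}L_\mu S_t
\big(\sqrt{\eta_\mu}\,dy^\mu_t+\sqrt{1-\eta_\mu}\,d\xi^\mu_t\big),\qquad S_0=\II,
\]
is invertible and preserves invariant subspaces. By It\^o's formula, $S_tXS_t^\dag$ solves a linear equation with drift $\LL$. Up to nonzero factors and repetitions, its nonzero diffusion coefficients are the $\MM^\theta_\mu$ for all $\mu$ and the $\MM_\mu^{\theta+\pi/2}$ for $\mu\in J_0$. The positive maps $\Phi_t(X):=\EE_\QQ(S_tXS_t^\dag\,|\,\mathcal F_t)$ satisfy
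\[
d\Phi_t=\LL\Phi_t\,dt+\sum_\mu\sqrt{\eta_\mu}\,\MM^\theta_\mu\Phi_t\,dy^\mu_t,
\qquad \EE_\QQ\Phi_t=e^{t\LL},
\]
and
\[
\frac{d\PP_\rho}{d\QQ}\Big|_{\mathcal F_t}=\Tr\Phi_t(\rho),\qquad
\rho_t=\frac{\Phi_t(\rho_0)}{\Tr\Phi_t(\rho_0)},\qquad
\wrho_t=\frac{\Phi_t(\wrho_0)}{\Tr\Phi_t(\wrho_0)} .
\]
In particular $\rho\mapsto\PP_\rho$ is affine.

\emph{Convergence implies detectability at every phase.} If $\PP_\rho=\PP_{\rho'}$, take $\rho_0=\rho$ and $\wrho_0=(\rho+\rho')/2$. Then $\PP_{\wrho_0}=\PP_{\rho_0}$, so
$\frac12e^{t\LL}(\rho-\rho')=\EE(\rho_t-\wrho_t)\to0$.

\emph{A noiseless qubit excludes detectability at every phase.} Let $e_1,e_2$ be orthonormal eigenvectors of $H_0$ and let $\sigma$ be a stationary state of the model $(K',L'_\mu)$ on $V$. The two states $e_je_j^\dag\otimes\sigma$ are stationary and give records with the same law. This proves the last assertion of Theorem~\ref{thm:main}. For such a model (a) holds at all phases and the hypotheses of (b)--(d) fail, so we may take $\mathcal E=\emptyset$.

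\emph{From now on there is no noiseless qubit.} We need the structure of Lindblad semigroups.

\begin{thm}[Baumgartner--Narnhofer~\cite{BN}]\label{thm:BN}
There are mutually orthogonal invariant subspaces $\CC^{k_a}\otimes V_a$, $1\le a\le r$, on which $L_\mu=\II\otimes L_{\mu,a}$ and $K=-iH_a\otimes\II+\II\otimes K_a$, with $H_a$ Hermitian and $(K_a,L_{\mu,a})$ irreducible on $V_a$. Each of these irreducible models has a unique stationary state $\sigma_a$, which has full rank on $V_a$. For every $\rho\in\mathcal D$ there are matrices $\tau_a\ge0$ such that
$e^{t\LL}\rho-\bigoplus_a e^{-itH_a}\tau_ae^{itH_a}\otimes\sigma_a\to0$.
\end{thm}

Here all $k_a=1$, since two eigenvectors of $H_a$ would give a noiseless qubit. By linearity there are matrices $T_a\ge0$ with $\sum_aT_a=\II$ such that
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}e^{t\LL}X=\sum_a\Tr(T_aX)\,\sigma_a\qquad(X\in\CC^{N\times N}).
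\end{equation}
They satisfy $\LL^*(T_a)=0$ and, because $V_b$ is invariant, $T_av=\delta_{ab}v$ for $v\in V_b$. Let $\Pi_a$ be the orthogonal projector on $V_a$, and set
\[
\BB_a:=\{X:X=\Pi_aX\Pi_a\},\qquad \BB:=\bigoplus_a\BB_a .
\]
For $J\subset\{1,\dots,m\}$, let $\mathcal A^J_\theta$ be the unital complex algebra generated by $\LL$, all the $\MM^\theta_\mu$, and the $\MM_\mu^{\theta+\pi/2}$ with $\mu\in J$. It preserves each $\BB_a$, as well as
\[
\NN^J_\theta:=\{X:\Tr\WW(X)=0\text{ for all }\WW\in\mathcal A^J_\theta\}.
\]
We omit $J$ when it is empty. Clearly $\NN^J_\theta\subset\NN_\theta$.

\bigskip
\noindent\textbf{Step 1.} The exceptional set of Theorem~\ref{thm:main} will be
\[
\mathcal E:=\{\theta:\NN_\theta\cap\BB\ne0\}.
\]
It does not depend on the efficiencies.

\begin{prop}\label{prop:finite}
The set $\mathcal E$ has at most $N^2(N^2-1)/2$ elements.
\end{prop}

The proof rests on three lemmas. For $z\in\CC$ put
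\[
A(z):=K-\tfrac12z^2\sum_\mu L_\mu^2,
\]
and write $\ad B$ for the map $X\mapsto[B,X]$ on $\CC^{N\times N}$. Consider the finite products $\WW(z)$ of the maps $\ad A(z)$ and $\ad(zL_\mu)$ that contain at least one factor $\ad(zL_\mu)$. Call $\theta$ \emph{resonant} if, for some such product and some $\lambda\ne0$, both $\lambda$ and $\bar\lambda$ are eigenvalues of $\WW(e^{i\theta})$. Real $\lambda$ is allowed. Condition~\eqref{eq:spec} for $L_\mu$ is the special case $\WW(z)=\ad(zL_\mu)$.

\begin{lem}\label{lem:res}
The resonant phases form an at most countable set. If $H$ and the $L_\mu$ have algebraic entries, $e^{i\theta}$ is algebraic for every resonant $\theta$.
\end{lem}

\begin{proof}
There are countably many products, so fix one. In the basis of matrix units, $\WW(z)$ is a matrix polynomial with $\WW(0)=0$. Let $\WW^\sharp$ be the polynomial with conjugate coefficients. On the unit circle, the entrywise conjugate of $\WW(z)$ is $\WW^\sharp(1/z)$. Write
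\[
\det\big(x-\WW(z)\big)=x^kp(x,z),\qquad \det\big(x-\WW^\sharp(1/z)\big)=q(x,z),
\]
where $p\in\CC[z][x]$ is not divisible by $x$. Both $p$ and $q$ are monic in $x$. If this product makes $\theta$ resonant, they have a common root at $z=e^{i\theta}$.

Let $g$ be their monic greatest common divisor in $\CC(z)[x]$. By Gauss's lemma, $g$ divides $p$ in $\CC[z][x]$ and $q$ in $\CC[1/z][x]$. Its coefficients therefore lie in $\CC[z]\cap\CC[1/z]=\CC$. Setting $z=0$ shows that $g$ divides $p(x,0)$, which is a power of $x$. Since $x$ does not divide $p$, we get $g=1$. The resultant of $p$ and $q$ with respect to $x$ is thus a nonzero Laurent polynomial in $z$, and has finitely many zeros. If the data are algebraic, so are its coefficients and its zeros.
\end{proof}

Now fix $z=e^{i\theta}$ and $J$. For a matrix $B$ preserving every $V_a$, let $B_a$ be its restriction to $V_a$ and let
\[
B^\circ:=\bigoplus_a\Big(B_a-\frac{\Tr B_a}{\dim V_a}\,\II\Big).
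\]
The map $B\mapsto B^\circ$ preserves commutators. Let $\mathfrak g$ be the \emph{real} Lie algebra generated by $A(z)^\circ$, all the $zL_\mu^\circ$, and the $izL_\mu^\circ$ with $\mu\in J$. Its complex span $\mathfrak a=\mathfrak g+i\mathfrak g$ acts irreducibly on each $V_a$, because $K$ is a polynomial in $A(z)$ and the $L_\mu$. A complex Lie algebra with a faithful completely reducible representation is the sum of its center and a semisimple ideal~\cite[Ch.~I, \S6.4]{Bou}. By Schur's lemma the center of $\mathfrak a$ acts on each $V_a$ by traceless scalars, so it is zero. Hence $\mathfrak a$ is semisimple (possibly zero).

\begin{lem}\label{lem:complex}
If $\mathfrak g\ne\mathfrak a$, then $\theta$ is resonant. If in addition $L_\mu$ is diagonalizable for all $\mu\notin J$, then~\eqref{eq:spec} holds for some $L_\mu$ with $\mu\notin J$.
\end{lem}

\begin{proof}
The space $\mathfrak n=\mathfrak g\cap i\mathfrak g$ is a complex ideal of $\mathfrak a$. The quotient $\mathfrak s=\mathfrak a/\mathfrak n$ is nonzero and semisimple, and
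\[
\mathfrak s=(\mathfrak g/\mathfrak n)\oplus i(\mathfrak g/\mathfrak n).
\]
It is a quotient of the complex Lie subalgebra of $\CC^{N\times N}$ generated by $A(z)$ and the $L_\mu$. Each product $\WW(z)$ therefore induces a map on $\mathfrak s$, whose eigenvalues are eigenvalues of $\WW(z)$. The induced map preserves $\mathfrak g/\mathfrak n$, so it has a real matrix and its spectrum is closed under conjugation. It remains to find a product whose induced map is not nilpotent.

Since $\mathfrak s$ is not abelian, it is not generated by the image of $A(z)$ alone. So some $zL_\mu$ has an image $\ell\ne0$. Necessarily $\mu\notin J$, since $zL_\mu^\circ\in\mathfrak n$ for $\mu\in J$. The Killing form of $\mathfrak s$ is nondegenerate, so $\Tr_{\mathfrak s}(\ad\ell\,\ad x)\ne0$ for some $x\in\mathfrak s$. Expand $x$ as a linear combination of iterated brackets of the images of $A(z)$ and the $zL_\nu$. This expresses $\ad\ell\,\ad x$ as a linear combination of maps induced by products beginning with $\ad(zL_\mu)$. One of them has nonzero trace, and $\theta$ is resonant.

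If $L_\mu$ is diagonalizable, so are $\ad(zL_\mu)$ and the induced map $\ad\ell$. The latter is nonzero because $\mathfrak s$ has trivial center. We may then take $\WW(z)=\ad(zL_\mu)$, which gives~\eqref{eq:spec}.
\end{proof}

\begin{lem}\label{lem:obs}
If $\mathfrak g=\mathfrak a$, then $\NN^J_\theta\cap\BB_a=0$ for every $a$. If in addition no $L_\mu$ satisfies~\eqref{eq:spec}, then $\NN^J_\theta\cap\BB=0$.
\end{lem}

\begin{proof}
Let $\mathcal A$ be the restriction of $\mathcal A^J_\theta$ to $\BB$, and put $D_B(X)=BX+XB^\dag$. The map $B\mapsto D_B$ is real linear, $[D_B,D_C]=D_{[B,C]}$, and
\[
D_{zL_\mu}=\MM^\theta_\mu,\qquad D_{izL_\mu}=\MM_\mu^{\theta+\pi/2},\qquad
D_{A(z)}=\LL-\tfrac12\sum_\mu(\MM^\theta_\mu)^2 .
\]
Commutators are unaffected by the block scalars removed in $B^\circ$. Hence $D_B\in\mathcal A$ for every $B$ in $[\mathfrak g,\mathfrak g]=[\mathfrak a,\mathfrak a]=\mathfrak a$. For such $B$, the algebra $\mathcal A$ also contains $\frac12(D_B\mp iD_{iB})$, that is, the two maps
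\[
X\mapsto BX\qquad\text{and}\qquad X\mapsto XB^\dag .
\]
By Burnside's theorem, $\mathfrak a$ and the identity generate all operators on $V_a$. So $\BB_a$ is a simple $\mathcal A$-module. Its submodule $\NN^J_\theta\cap\BB_a$ consists of traceless matrices, and is therefore zero.

For the second assertion we show that these modules are pairwise non-isomorphic. Suppose $\BB_a\simeq\BB_b$ with $a\ne b$. Under left multiplication by $\mathfrak a$, the space $\BB_a$ is a direct sum of copies of $V_a$, and likewise for $b$. Thus there is an isomorphism of $\mathfrak a$-modules $G:V_a\to V_b$. For some scalars $c_\mu$ and $c$,
\[
L_{\mu,b}=GL_{\mu,a}G^{-1}+c_\mu\II,\qquad A(z)_b=GA(z)_aG^{-1}+c\,\II .
\]
The element $D_{zL_\mu}-D_{zL_\mu^\circ}$ of $\mathcal A$ acts on $\BB_a$ as the scalar $2\re(z\Tr L_{\mu,a})/\dim V_a$. It must act by the same scalar on $\BB_b$, so $\re(zc_\mu)=0$. Also $c_\mu=\lambda_1-\lambda_2$ for two eigenvalues of $L_\mu$. If $c_\mu\ne0$, then~\eqref{eq:spec} holds with $(\lambda_3,\lambda_4)=(\lambda_2,\lambda_1)$. Hence all $c_\mu=0$, and then $K_b=GK_aG^{-1}+c\,\II$.

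Extend $G$ by zero on $V_a^\perp$. From $\LL(\sigma_a)=0$ we obtain
\[
\LL(G\sigma_aG^\dag)=2\re(c)\,G\sigma_aG^\dag,\qquad \LL(G\sigma_a)=c\,G\sigma_a .
\]
Taking the trace of the first identity gives $\re c=0$. By the second, $e^{t\LL}(G\sigma_a)$ has constant nonzero norm and is orthogonal to $\BB$. This contradicts~\eqref{eq:limit}.

Every submodule of $\BB$ is consequently a sum of some of the $\BB_a$. The submodule $\NN^J_\theta\cap\BB$ contains none of them, so it is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
By Lemmas~\ref{lem:complex} and~\ref{lem:obs} with $J=\emptyset$, every phase in $\mathcal E$ is resonant. By Lemma~\ref{lem:res}, there is a phase $\theta_0\notin\mathcal E$.

Let $d=\dim\BB\le N^2$. Consider the span of the linear forms $\Tr\circ\,\WW$ on $\BB$, where $\WW$ is a word of length at most $k$ in $\LL$ and the $\MM_\mu^{\theta_0}$. If it is the same for $k$ and $k+1$, it remains the same for all larger $k$. Since $\theta_0\notin\mathcal E$, it grows strictly until it is the whole dual of $\BB$. We can therefore choose words $\WW_0,\dots,\WW_{d-1}$, with $\WW_j$ of length at most $j$, whose forms are a basis.

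Replace $\theta_0$ by $\theta$ in these words. The determinant of the $d$ forms is a homogeneous polynomial in $(e^{i\theta},e^{-i\theta})$ of some degree $n\le d(d-1)/2$. It equals $e^{-in\theta}$ times a polynomial of degree at most $n$ in $e^{2i\theta}$. It is nonzero at $\theta_0$ and vanishes on $\mathcal E$, so $\mathcal E$ has at most $n$ elements.
\end{proof}

\medskip
\noindent\textbf{Step 2.} Fix $\theta$ and the efficiencies, and write $\NN=\NN_\theta^{J_0}$. The next lemma is the usual link between rank conditions and records; compare~\cite{vH}.

\begin{lem}\label{lem:words}
Let $\tau>0$. If $\Tr(S_\tau XS_\tau^\dag)=0$ $\QQ$-almost surely, then $X\in\NN$. If all $\eta_\mu>0$ and $\PP_\rho=\PP_{\rho'}$ on $\mathcal F_\tau$, then $\rho-\rho'\in\NN_\theta$.
\end{lem}

\begin{proof}
Take $X_t=S_tXS_t^\dag$ in the first case and $X_t=\Phi_t(\rho-\rho')$ in the second. Since $\Tr\circ\,\LL=0$, the process $\Tr X_t$ is a $\QQ$-martingale, so it vanishes on $[0,\tau]$. Now $X_t$ solves a linear equation with constant coefficients, driven by independent real Wiener processes. If a linear form $f$ vanishes along $X_t$ on $[0,\tau]$, then the drift and the diffusion coefficients of $f(X_t)$ vanish too. Thus $f$ composed with any coefficient of the equation again vanishes along $X_t$. Iterate from $f=\Tr$ and evaluate at $t=0$.
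\end{proof}

\begin{prop}\label{prop:unique}
Assume that $e^{t\LL}\rho\to\sigma$ for all $\rho\in\mathcal D$, where $\sigma$ is supported on an invariant subspace $V$, and that $\NN$ contains no nonzero matrix supported on $V$. Then there is $\delta\in(0,1)$ such that, for all $\rho_0,\wrho_0\in\mathcal D$,
\[
\EE\big(1-F(\rho_t,\wrho_t)\big)\le(1-\delta^2)^{\lfloor t\rfloor}.
\]
In particular $F(\rho_t,\wrho_t)\to1$ almost surely.
\end{prop}

\begin{proof}
\emph{The space $\NN$ contains no matrix of rank one.} Suppose $\psi\phi^\dag\in\NN$ with unit vectors $\psi,\phi$, and let $\Pi$ be the orthogonal projector on $V$. Almost surely $S_t$ is invertible, $S_tV\subset V$ and $S_t\NN S_t^\dag\subset\NN$. Moreover
\[
\EE_\QQ|S_t\psi|^2=1,\qquad
\EE_\QQ|(\II-\Pi)S_t\psi|^2=\Tr\big((\II-\Pi)e^{t\LL}(\psi\psi^\dag)\big)\to0 .
\]
So there are matrices $G_n$ with the same three properties and $|(\II-\Pi)G_n\psi|/|G_n\psi|\to0$. Normalizing $G_n\psi$ and $G_n\phi$ and extracting a subsequence gives unit vectors $\psi'\in V$ and $\phi'$ with $\psi'\phi'^\dag\in\NN$. Repeat the argument for $\phi'$; the first vector stays in $V$. We obtain a nonzero element of $\NN$ supported on $V$, a contradiction.

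\smallskip
\emph{Any two states overlap at time one.} For $X,Y\ge0$ let
\[
\varepsilon(X,Y):=\tfrac12\big(\Tr X+\Tr Y-\|X-Y\|_1\big)
=\min_{0\le P\le\II}\Tr\big((\II-P)X+PY\big).
\]
This function is nondecreasing in each argument, is jointly homogeneous of degree one, and vanishes only when the supports are orthogonal.

Suppose $\EE_\QQ\,\varepsilon(\Phi_1\rho,\Phi_1\rho')=0$ for some $\rho,\rho'\in\mathcal D$. Let $\psi,\phi$ be eigenvectors of $\rho,\rho'$ with positive eigenvalues, and let $P$ be the support projector of $\Phi_1\rho$. It is $\mathcal F_1$-measurable, and the conditional expectations of $|(\II-P)S_1\psi|^2$ and $|PS_1\phi|^2$ given $\mathcal F_1$ are zero. Hence $S_1\psi\perp S_1\phi$ almost surely. Lemma~\ref{lem:words} gives $\psi\phi^\dag\in\NN$, which is impossible. By continuity and compactness there is $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
\EE_\QQ\,\varepsilon(\Phi_1\rho,\Phi_1\rho')\ge\delta\qquad(\rho,\rho'\in\mathcal D).
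\end{equation}

\smallskip
\emph{Contraction.} We use Dobrushin's argument in the integrated form of Hirche and Tomamichel~\cite{HT}. Let $s>0$ and $\varepsilon_s=\varepsilon(\rho_0,s\wrho_0)$. The positive and negative parts $X_\pm$ of $\rho_0-s\wrho_0$ have traces $1-\varepsilon_s$ and $s-\varepsilon_s$. Since $\EE_\QQ\Phi_1$ preserves the trace, the definition of $\varepsilon$ and then~\eqref{eq:delta} give
\begin{align}
\EE_\QQ\,\varepsilon(\Phi_1\rho_0,s\Phi_1\wrho_0)
&=\varepsilon_s+\EE_\QQ\,\varepsilon(\Phi_1X_+,\Phi_1X_-)\nonumber\\
&\ge\varepsilon_s+\delta\big(\min(1,s)-\varepsilon_s\big).\label{eq:dob}
\end{align}
Define
\[
h(X,Y):=\frac14\int_0^\infty\varepsilon(X,sY)\,s^{-3/2}\,ds .
\]
For scalars $h(a,b)=\sqrt{ab}$, and a change of variable gives $h(aX,bY)=\sqrt{ab}\,h(X,Y)$. If a measurement has distributions $(p_j)$ and $(p'_j)$ in the states $\rho$ and $\rho'$, then $\varepsilon(\rho,s\rho')\le\sum_j\min(p_j,sp'_j)$, so $h(\rho,\rho')\le\sum_j\sqrt{p_jp'_j}$. The minimum of this sum over measurements is $\sqrt{F(\rho,\rho')}$~\cite[Ch.~9]{NC}. Thus $h^2\le F\le1$ on $\mathcal D\times\mathcal D$.

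Write $h_n=h(\rho_n,\wrho_n)$. Integrating~\eqref{eq:dob} and applying the Cauchy--Schwarz inequality, we get
\[
\delta+(1-\delta)h_0\le\EE_\QQ\Big(h_1\sqrt{\Tr\Phi_1\rho_0\;\Tr\Phi_1\wrho_0}\Big)\le\big(\EE\,h_1^2\big)^{1/2},
\]
where the last expectation is under $\PP_{\rho_0}$. Squaring and using $h_0\ge h_0^2$ yields $\EE(1-h_1^2)\le(1-\delta^2)(1-h_0^2)$. By the Markov property of $(\rho_t,\wrho_t)$,
\[
\EE\big(1-F(\rho_n,\wrho_n)\big)\le\EE(1-h_n^2)\le(1-\delta^2)^n .
\]
The submartingale property extends the bound to all times and gives almost sure convergence.
\end{proof}

With several stationary states we condition on the one selected by the record. This device comes from the study of non-demolition measurements~\cite{BBB}; see~\cite{BGP} for general sectors.

\begin{prop}\label{prop:sectors}
If the model is detectable at $\theta$ and $\NN\cap\BB_a=0$ for all $a$, then the filter converges at $\theta$.
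\end{prop}

\begin{proof}
Let $\Gamma$ be an event invariant under the shift $y\mapsto y_{1+\cdot}-y_1$. Under $\PP_\rho$, the record shifted $n$ times has conditional law $\PP_{\rho_n}$ given $\mathcal F_n$, and hence law $\PP_{e^{n\LL}\rho}$. By~\eqref{eq:limit}, $\PP_\rho(\Gamma)=\sum_a\Tr(T_a\rho)\PP_{\sigma_a}(\Gamma)$, and therefore
\begin{equation}\label{eq:cond}
\PP_{\rho_0}(\Gamma\,|\,\mathcal F_n)=\sum_a\Tr(T_a\rho_n)\,\PP_{\sigma_a}(\Gamma).
\end{equation}
For $\rho_0=\sigma_a$ the state remains supported on $V_a$, so the right side is the constant $\PP_{\sigma_a}(\Gamma)$. By L\'evy's zero--one law this constant is $0$ or $1$. The shift-invariant laws $\PP_{\sigma_a}$ are thus ergodic, and they are distinct by detectability. Birkhoff's theorem provides disjoint invariant events $\Gamma_a$ with $\PP_{\sigma_a}(\Gamma_a)=1$. By~\eqref{eq:cond}, their union has full measure under every $\PP_{\rho_0}$, and
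\begin{equation}\label{eq:select}
\Tr(T_a\rho_n)=\PP_{\rho_0}(\Gamma_a\,|\,\mathcal F_n)\to\mathbf 1_{\Gamma_a}
\qquad\PP_{\rho_0}\text{-almost surely}.
\end{equation}
Assume $\ker\wrho_0\subset\ker\rho_0$. Then $\rho_0\le c\wrho_0$ and $\PP_{\rho_0}\le c\,\PP_{\wrho_0}$ for some $c$. Applying~\eqref{eq:select} to $\wrho_0$, we see that $\Tr(T_a\wrho_n)\to\mathbf 1_{\Gamma_a}$ also holds $\PP_{\rho_0}$-almost surely.

Fix $a$ with $p=\Tr(T_a\rho_0)>0$, so that $\Tr(T_a\wrho_0)>0$ too. We have
\begin{equation}\label{eq:harm}
K^\dag T_a+T_aK+\sum_\mu L_\mu^\dag T_aL_\mu=0 .
\end{equation}
Taking the expectation in a vector $v\in\ker T_a$ gives $T_aL_\mu v=0$, and applying~\eqref{eq:harm} to $v$ then gives $T_aKv=0$. Regard $G=T_a^{1/2}$ as a map onto the range of $T_a$. Since its kernel is invariant, the relations $\widetilde KG=GK$ and $\widetilde L_\mu G=GL_\mu$ define operators on that range. By~\eqref{eq:harm}, $\widetilde K+\widetilde K^\dag+\sum_\mu\widetilde L_\mu^\dag\widetilde L_\mu=0$. With the same phase and efficiencies, they form a model of type~\eqref{eq:sme}, and
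\[
\widetilde\Phi_t(GXG^\dag)=G\Phi_t(X)G^\dag .
\]
By~\eqref{eq:limit}, its master equation takes every state to $\sigma_a$. It coincides with the original model on $V_a$. Proposition~\ref{prop:unique} therefore applies to it.

Started at $G\rho_0G^\dag/p$, its record has density $\Tr(T_a\Phi_n\rho_0)/p$ on $\mathcal F_n$. By~\eqref{eq:select}, this is the density of $\PP_{\rho_0}(\cdot\,|\,\Gamma_a)$. Hence, almost surely on $\Gamma_a$,
\[
\frac{G\rho_nG^\dag}{\Tr(T_a\rho_n)}-\frac{G\wrho_nG^\dag}{\Tr(T_a\wrho_n)}\to0 .
\]
Both denominators tend to one there. Since $(\II-T_a^{1/2})^2\le\II-T_a$, every state satisfies
\[
\|\rho-T_a^{1/2}\rho\,T_a^{1/2}\|_1\le2\|(\II-T_a^{1/2})\sqrt\rho\|_2\le2\sqrt{1-\Tr(T_a\rho)} .
\]
So $\rho_n-\wrho_n\to0$ almost surely on each $\Gamma_a$, and the limit of the submartingale $F(\rho_t,\wrho_t)$ is one.
\end{proof}

\begin{proof}[End of the proof of Theorems~\ref{thm:main} and~\ref{thm:where}]
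Statements (a)--(d) hold at any phase such that
\begin{equation}\label{eq:good}
\NN_\theta^{J_0}\cap\BB_a=0\ \text{ for all }a,\qquad\text{and}\qquad
\NN_\theta\cap\BB=0\ \text{ if }J_0=\emptyset .
\end{equation}
Indeed, (a) follows from Proposition~\ref{prop:sectors} and the preliminaries. In case (b) we have $r=1$, and Proposition~\ref{prop:unique} applies. In case (c), suppose $\PP_\rho=\PP_{\rho'}$. Lemma~\ref{lem:words} gives $\rho-\rho'\in\NN_\theta$, so the limit of $e^{t\LL}(\rho-\rho')$ lies in $\NN_\theta\cap\BB=0$. The model is detectable and (a) applies. In case (d), $\BB=\CC^{N\times N}$, so $\NN_\theta=0$ and Lemma~\ref{lem:words} concludes.

Condition~\eqref{eq:good} holds for $\theta\notin\mathcal E$. Together with Proposition~\ref{prop:finite}, this proves Theorem~\ref{thm:main}. In case (i) of Theorem~\ref{thm:where}, it follows from Lemmas~\ref{lem:complex} and~\ref{lem:obs} with $J=J_0$. In case (ii), $\theta$ is not resonant by Lemma~\ref{lem:res}, so $\theta\notin\mathcal E$. The transcendence of $e^{i}$ is Lindemann's theorem.
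\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
The direct sum of the two models is not detectable at more than $(N+N')^4/2$ phases. By (a) and (c), it has a noiseless qubit. The corresponding invariant subspaces $e_1\otimes V$ and $e_2\otimes V$ carry the same model, up to an imaginary constant in $K$. The direct sum has exactly two composition factors. By the Jordan--H\"older theorem, these two subspaces are isomorphic as modules to the two given models, in some order. Thus $L'_\mu=GL_\mu G^{-1}$ and $K'=GKG^{-1}-i\omega\II$, with $G$ invertible and $\omega$ real. It follows that
\[
\LL^*(G^\dag G)=G^\dag\Big(K'+K'^\dag+\sum_\mu L_\mu'^\dag L'_\mu\Big)G=0 .
\]
For an irreducible model $\ker\LL^*=\CC\,\II$, by~\eqref{eq:limit}. So $G$ is a multiple of a unitary.
\end{proof}

\section{Test cases}\label{sec:test}

\textbf{Both Hermitian exceptions occur.}
Take the two-level system simulated in~\cite{AMR} and couple it to a second, driven qubit:
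\[
H=\sigma_y\otimes\II+\sigma_z\otimes\sigma_z+\II\otimes\sigma_x,\qquad
L=\sigma_z\otimes\II,\qquad\eta=1 .
\]
The projector on an invariant subspace commutes with $L$ and $H$. Commutation with $L$ gives it the block form $\mathrm{diag}(X,Y)$. The off-diagonal blocks of $H$ force $X=Y$, and its diagonal blocks $\sigma_x\pm\sigma_z$ force $X$ to be scalar. The model is therefore irreducible, and by~\eqref{eq:limit} it is detectable at every phase. By Theorem~\ref{thm:where}, the mean fidelity tends to one exponentially fast for all $\theta\notin\{0,\pi/2\}$ and all initial states.

At $\theta=\pi/2$ the matrix $S_t$ is unitary and the fidelity is constant. This is the familiar failure for an anti-Hermitian measurement operator~\cite[Remark~1]{ABP}.

The filter also fails at $\theta=0$, where the gain $2\cos\theta$ of the signal is largest. Let $\Theta$ be complex conjugation followed by $\II\otimes\sigma_y$. It is antiunitary, $\Theta^2=-\II$, and it commutes with $L$ and $iH$, hence with $S_t$. As in Kramers' theorem, $S_t\psi$ and $S_t\Theta\psi=\Theta S_t\psi$ are orthogonal and have equal norms. For a unit vector $\psi$ and
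\[
\rho_0=\psi\psi^\dag,\qquad \wrho_0=\tfrac12\big(\psi\psi^\dag+(\Theta\psi)(\Theta\psi)^\dag\big),
\]
we get $F(\rho_t,\wrho_t)=\frac12$ for all $t$. So detectability fails to imply convergence at exactly two phases.

\medskip
\noindent\textbf{The number of exceptions can be quadratic in $N$.}
Take $H=0$, $\eta=1$ and $L=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ with $\lambda_j=2^j+i4^j$. There is no noiseless qubit, since $L$ has simple spectrum. Each basis state is stationary, and its record is a Wiener process with drift $2\re(e^{i\theta}\lambda_j)$. Detectability fails when $\re\big(e^{i\theta}(\lambda_j-\lambda_k)\big)=0$ for some $j<k$. The differences $\lambda_j-\lambda_k$ have the distinct slopes $2^j+2^k$, so the filter fails at $N(N-1)/2$ distinct phases.

\medskip
\noindent\textbf{Statement (d) needs positive efficiencies.}
Take $N=2$, $H=0$, $L_1=\sigma_-$, $L_2=\sigma_+$, $\eta_1=1$ and $\eta_2=0$. This model is irreducible. The traceless Hermitian matrix $X=i(e^{i\theta}\sigma_--e^{-i\theta}\sigma_+)$ satisfies $\LL(X)=-X$ and $\MM^\theta_1(X)=0$. At every phase, the states $(\II\pm X)/2$ thus give records with the same law.

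\section{Concluding remarks}

Real Lie algebras generated by the coefficients of a stochastic master equation are used in~\cite{SER} to study the confinement of trajectories. That the real algebraic group generated by random matrices governs their contraction is an idea of Goldsheid and Margulis~\cite{GM}. What Step~1 adds is the dependence on the phase: a real structure ties a polynomial in $z$ to a polynomial in $1/z$, and such a tie cannot persist around the circle.

Step~1 also bears on the detector with finite amplitude $\alpha\neq0$ used in~\cite{AMR}. Its two jump maps $X\mapsto\frac12(e^{i\theta}L\pm\alpha)X(e^{i\theta}L\pm\alpha)^\dag$ differ by $\alpha\MM^\theta$. Together with $\LL$ they generate an algebra containing $\mathcal A_\theta$, so the corresponding rank condition holds outside the same set $\mathcal E$ for every real $\alpha\neq0$. We have carried out Step~2 only for diffusive records.

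Two quantitative questions remain open. The largest possible number of exceptional phases lies between $N(N-1)/2$ and $N^2(N^2-1)/2$, and we do not know its order. The rate $\gamma$ in (b) comes from a compactness argument, and we have not estimated how it degenerates near a phase at which the filter fails.

\begin{thebibliography}{99}

\bibitem{AMR} H.~Amini, M.~Mirrahimi and P.~Rouchon. On stability of continuous-time quantum filters. arXiv:1103.2706, 2011.

\bibitem{APR} H.~Amini, C.~Pellegrini and P.~Rouchon. Stability of continuous-time quantum filters with measurement imperfections. arXiv:1312.0418, 2013.

\bibitem{ABBP} N.~H.~Amini, T.~Benoist, M.~Bompais and C.~Pellegrini. Asymptotic stability and ergodic properties of quantum trajectories under imperfect measurement. arXiv:2512.05770, 2025.

\bibitem{ABP} N.~H.~Amini, M.~Bompais and C.~Pellegrini. On stability of quantum trajectories and their Cesaro mean. arXiv:2104.13485, 2021.

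\bibitem{BG} A.~Barchielli and M.~Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.

\bibitem{BBB} M.~Bauer, T.~Benoist and D.~Bernard. Repeated quantum non-demolition measurements: convergence and continuous time limit. \emph{Ann. Henri Poincar\'e} 14, 2013.

\bibitem{BN} B.~Baumgartner and H.~Narnhofer. Analysis of quantum semigroups with GKS--Lindblad generators II. General. \emph{J. Phys. A} 41, 395303, 2008.

\bibitem{BFPP} T.~Benoist, M.~Fraas, Y.~Pautrat and C.~Pellegrini. Invariant measure for stochastic Schr\"odinger equations. arXiv:1907.08485, 2019.

\bibitem{BGP} T.~Benoist, L.~Greggio and C.~Pellegrini. Exponentially fast selection of sectors for quantum trajectories beyond non-demolition measurements. Preprint, 2024.

\bibitem{BLV} T.~Benoist, S.~Lill and C.~Vogel. Invariant measures of randomized quantum trajectories. arXiv:2603.28664, 2026.

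\bibitem{BAGG} M.~Bompais, N.~H.~Amini, J.~P.~Garrahan and M.~Guta. The rate of purification of quantum trajectories. arXiv:2601.14023, 2026.

\bibitem{Bou} N.~Bourbaki. \emph{Lie Groups and Lie Algebras, Chapters 1--3}. Springer, 1989.

\bibitem{GM} I.~Ya.~Goldsheid and G.~A.~Margulis. Lyapunov indices of a product of random matrices. \emph{Russian Math. Surveys} 44(5), 1989.

\bibitem{GK} M.~Guta and J.~Kiukas. Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics. arXiv:1601.04355, 2016.

\bibitem{HT} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. \emph{Commun. Math. Phys.} 405, 2024.

\bibitem{MK} H.~Maassen and B.~K\"ummerer. Purification of quantum trajectories. arXiv:quant-ph/0505084, 2005.

\bibitem{NC} M.~A.~Nielsen and I.~L.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

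\bibitem{SER} A.~Sarlette, C.~Elouard and P.~Rouchon. Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems. arXiv:2503.08296, 2025.

\bibitem{vH} R.~van Handel. The stability of quantum Markov filters. arXiv:0709.2216, 2007.

\end{thebibliography}

\end{document}
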